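# The Price of an Unknown Generator for Latent Principal Components of Meta-elliptical Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how accurately the first latent principal component of meta-elliptical data can be estimated in mean square. Let $n$ be the sample size, $d$ the dimension and $s$ the sparsity of the leading eigenvector, with $4\le s\le d/8$. We assume that the latent law is a Gaussian scale mixture with a bounded moment of order $p>2$, and that the latent correlation matrix is well conditioned and has an eigengap. We also assume that one variable is nearly uncorrelated with half of the variables, which is automatic when $d$ exceeds a constant multiple of $\sqrt n$. Up to powers of $\log n$, the minimax risk is
$$\min\Big\{1,\ \frac{s\log(ed/s)}{n}+n^{-\frac{p-2}{p}}+(nd)^{-\frac{p-2}{p+1}}\Big\}.$$
The last term is absent when the generator is known. An unknown generator therefore costs a power of $n$ in fixed dimension, and at most logarithmic factors once $d\ge n^{1/p}$. The estimator attaining the rate is rank-based; we do not claim that it is computationally efficient.

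**Keywords:** Minimax lower bound; Principal component analysis; Elliptical copula; Rank statistics; Stein kernel.

## 1 Introduction

Principal component analysis (PCA) returns two objects: a loading vector, and a score for each observation. Suppose that $X\in\mathbb R^d$ is meta-elliptical, so that $f(X)=(f_1(X_1),\dots,f_d(X_d))^T$ is elliptical for unknown increasing functions $f_j$. The first loading vector is the leading eigenvector $\theta_1$ of the latent correlation matrix $\Sigma$. The score, or *latent principal component*, is
$$Y(x)=\theta_1^Tf(x).$$

Han and Liu (2014) showed that Kendall's tau estimates a sparse $\theta_1$ at a rate that does not depend on the generator, that is, on the law of the latent radius. For $Y$, their Theorem 4.7 gives a nearly parametric rate when the latent law is Gaussian. Three questions remain:

(i) Can such a rate hold for heavy-tailed latent laws?

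(ii) Can $Y$ be estimated when the generator is unknown? Their Section 6 proposes a heuristic search over generators and leaves its justification open.

(iii) Does ignorance of the generator have a price?

The closest work on the last two questions is by Derumigny and Fermanian (2022). They identify a density generator from its copula under differentiability conditions, with a further tail condition when $\Sigma=I_d$, and they propose several estimators. Another line of research sharpens the theory for $\Sigma$ and $\theta_1$ (Mitra and Zhang, 2014; Wegkamp and Zhao, 2016; Han and Liu, 2017; Barber and Kolar, 2018), where the generator never has to be estimated. We know of no lower bound for the latent component, and of no rate for it under an unknown generator.

In this article we answer the three questions under the model of Definition 3.1, up to logarithmic factors. The main lower bound has a simple explanation. Suppose that a fraction $M^{-p}$ of the observations have radius $M$ and the others have radius one. A marginal transformation can rescale the first group without moving the second. This goes unnoticed unless some coordinate of a large observation falls among those of the small observations. There are about $ndM^{-p-1}$ such coordinates. When this number is small, a share $M^{2-p}$ of the variance of $Y$ cannot be calibrated, even if many large observations are seen.

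Most of our work goes into showing that no worse obstruction exists. For this we prove a stability inequality that recovers the generator from a bivariate copula.

Section 2 reviews the distribution family and proves an identification result. Section 3 gives the model and the estimator, Section 4 states the bounds, and Section 5 compares them with earlier work. Proofs are in the Appendix.

## 2 Meta-elliptical Distributions and Their Latent Components

We write $\lambda_1\ge\dots\ge\lambda_d$ for the eigenvalues of $\Sigma$, and $E[V;A]$ for $E[V1_A]$. For functions on $(0,1)$, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(0,1)$, while $\|\cdot\|_P$ is the norm of $L^2(P)$. Throughout, $L=\log n$. Constants $c,C,n_0$ depend only on the model parameters $p$ and $K$ introduced below, and we assume $n\ge n_0$. We write $a\lesssim b$ for $a\le Cb$, and $a\lessapprox b$ for $a\le CL^Cb$.

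### 2.1 Meta-elliptical Distribution

A vector $X$ with continuous margins $F_j$ is *meta-elliptical* if, for strictly increasing $f_j$, the vector $Z=f(X)$ is centered elliptical with a scatter matrix $\Sigma$ of unit diagonal (Fang et al., 2002; Han and Liu, 2014). The coordinates of $Z$ share one distribution function $Q$, and $f_j(X_j)=Q^{-1}(F_j(X_j))$ almost surely. Kendall's tau satisfies
$$\Sigma_{jk}=\sin(\pi\tau_{jk}/2).\tag{2.1}$$

The latent law is a *Gaussian scale mixture* if $Z=RG$, where $G\sim\mathcal N_d(0,\Sigma)$ and $R>0$ is independent of $G$. We then call the law $\nu$ of $R$ the generator. This family includes the Gaussian and $t$ laws. It contains every continuous latent margin that is compatible with all dimensions (Schoenberg, 1938).

### 2.2 Identifiability

The next theorem shows that $Y$ is well defined up to a scalar. It needs neither a joint density nor the mixture form.

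**Theorem 2.1.** *Suppose that $X$ has two meta-elliptical representations, with latent vectors $Z$ and $\bar Z$ of finite variance. If $|\Sigma_{jk}|<1$ for some $j\ne k$, then $\bar Z=aZ$ almost surely for a constant $a>0$.*

*Proof.* Adding the Stein identities of the two representations shows that a square has mean zero. See Appendix A.1.

## 3 Methodology

### 3.1 Statistical Model

Fix $p>2$ and $K\ge2$. Let $\mathcal V$ be the set of generators with $ER^2=1$ and $ER^p\le K$.

**Definition 3.1.** The model $\mathcal M$ consists of the meta-elliptical laws with arbitrary transformations $f_j$ such that:

- (M1) $f(X)=RG$ with generator $\nu\in\mathcal V$.
- (M2) $\|\theta_1\|_0\le s$, $\ 1/K\le\lambda_d\le\lambda_1\le K$, and $\lambda_1-\lambda_2\ge1/K$.
- (M3) For some $j_0$, at least $d/2$ indices $j$ satisfy $|\Sigma_{jj_0}|\le n^{-1/4}$.

Since $\sum_j\Sigma_{jj_0}^2\le\lambda_1$, condition (M3) follows from (M2) when $d\ge2K\sqrt n$. It also holds whenever one variable is uncorrelated with the rest, as in the simulations of Han and Liu (2014).

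An estimator is a function $\hat Y:\mathbb R^d\to\mathbb R$ computed from $n$ independent observations with law $P$. Its loss is the squared sine of its angle with $Y$ in $L^2(P)$:
$$\ell_P(\hat Y)=\inf_{a\in\mathbb R}\|a\hat Y-Y\|_P^2\,/\,\|Y\|_P^2 .$$
Errors in the overall sign or scale are not charged. Let $\mathcal R=\inf_{\hat Y}\sup_{P\in\mathcal M}E\ell_P(\hat Y)$. Let $\mathcal R^{\rm known}\le\mathcal R$ be the same quantity when $\hat Y$ may also depend on $\nu$.

### 3.2 Method

Following the suggestion of Han and Liu (2014, Section 6), we search for a generator that passes a test. The accuracy comes from the choice of test.

#### 3.2.1 A test of a generator

For $\nu\in\mathcal V$, let $A_i=R|G_i|$, $i=1,2$, where $G_1,G_2$ are *independent* standard normal variables. Define
$$S_\nu(x)=P(A_1>x),\quad g_\nu=S_\nu^{-1},\quad U_i=S_\nu(A_i),\quad H_\nu(u,v)=P(U_1>u,\ U_2\le v).$$
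The function $g_\nu$ is decreasing, $g_\nu(1)=0$, and $\|g_\nu\|=1$. Set $c_0=\inf_{\nu\in\mathcal V}S_\nu(1/2)$, which is positive by Lemma A.2(a). Put
$$m=\lfloor(d\wedge n)/2\rfloor,\qquad \varepsilon=L^3/\sqrt n,\qquad v_*=\max\{16\varepsilon^2,\ (\varepsilon^2/m)^{p/(p+1)}\}.$$

Let $u^{[t]}$ be the point of $[0,1]$ whose square root is nearest to $\sqrt u+t$, and write $u^\pm=u^{[\pm2\varepsilon]}$. Call two functions $H,\bar H$ on $[0,1]^2$ *$t$-close* if
$$\bar H(u,v)^{1/2}\le H(u^{[-t]},v^{[t]})^{1/2}+t\quad\text{for all }u,v,$$
and the same holds with $H$ and $\bar H$ exchanged.

**Definition 3.2.** A function $\hat H:[0,1]^2\to[0,1]$ *accepts* $\nu\in\mathcal V$ if:

- (T1) $\hat H$ and $H_\nu$ are $\varepsilon$-close.
- (T2) Whenever $u\ge c_0$, $\ v_*\le v\le c_0$ and $g_\nu(v^+)\ge g_\nu(v)/2$,
$$|\hat H(u,v)-H_\nu(u,v)|\le\omega_\nu(v):=\varepsilon\sqrt v\Big(\frac1{g_\nu(v)}+\frac1{\sqrt{m\,g_\nu(v)}}\Big).$$

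Condition (T2) checks the frequency of small coordinates within large observations.

#### 3.2.2 Rank-based estimator

Take three disjoint blocks of $n'=\lfloor n/3\rfloor$ observations.

1. From the first block compute $\hat\Sigma=[\sin(\pi\hat\tau_{jk}/2)]$. Let $\hat\theta$ maximize $\theta^T\hat\Sigma\theta$ over $s$-sparse unit vectors. Among the first $d\wedge n$ indices, find $j_0$ and a set $J$ of size $m$ with $|\hat\Sigma_{jj_0}|\le2n^{-1/4}$ for all $j\in J$.

2. In the second block let $r_{ij}$ be the rank of $x_{ij}$ in its column. Set $\hat U_{ij}=2\min(r_{ij},n'+1-r_{ij})/(n'+1)$ and
$$\hat H(u,v)=\frac1{n'm}\sum_i\sum_{j\in J}1(\hat U_{ij}>u,\ \hat U_{ij_0}\le v).$$
Let $\hat\nu$ be any generator accepted by $\hat H$. If either search fails, let $\hat\nu$ be the point mass at one. Let $\hat Q$ be the latent marginal distribution function under $\hat\nu$.

3. From the third block compute $\hat F_j(t)=(\#\{i:x_{ij}<t\}+\frac12)/(n'+1)$. Output
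$$\hat Y(x)=\sum_j\hat\theta_j\,\hat Q^{-1}(\hat F_j(x_j)).$$

The first two steps depend only on ranks, so the choices made in them are measurable.

## 4 Theoretical Properties

### 4.1 Lower Bounds

**Theorem 4.1.** *Let $d\ge3$ and $s\ge2$. Then:*

*(i)* $\ \mathcal R\ge c\,(nd\sqrt{\log n})^{-(p-2)/(p+1)}$.

*(ii)* $\ \mathcal R^{\rm known}\ge c\,n^{-(p-2)/p}$.

*(iii)* $\ \mathcal R^{\rm known}\ge c\min\{1,s\log(ed/s)/n\}$, *provided* $4\le s\le d/8$.

*Bounds (i) and (ii) hold on a submodel in which $\Sigma$, and hence $\theta_1$, is fixed and known.*

*Proof.* For (i) and (ii) we couple two models so that their samples are equal with constant probability. See Appendix A.2.

**Remark 4.2.** The construction for (i) also limits pointwise statements like Theorem 4.7 of Han and Liu (2014). Keep the normalization $ER^2=1$ and let $x$ be a new observation. For every estimator there is a law in $\mathcal M$ under which
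$$\min_\pm|\hat Y(x)\pm Y(x)|\ge c\,\big(nd\sqrt{\log(nd)}\big)^{-(p-2)/(p+1)}$$
with probability at least $c$. For fixed $d$ and $p<5$, this excludes a uniform root-$n$ rate. The proof is in Appendix A.2.

### 4.2 Generator Estimation

Set $\delta=v_*^{1/2-1/p}$, so that
$$\delta^2\lessapprox n^{-(p-2)/p}+(nd)^{-(p-2)/(p+1)}.$$

**Theorem 4.3.** *Under any law in $\mathcal M$, with probability at least $1-C/n$, Step 1 succeeds and $\hat H$ accepts the true generator.*

*Proof.* See Appendix A.4.

The next theorem is deterministic and is the core of the upper bound.

**Theorem 4.4 (Stability).** *If one function $\hat H$ accepts both $\nu,\bar\nu\in\mathcal V$, then $\|g_\nu-g_{\bar\nu}\|\lessapprox\delta$.*

*Proof.* A quantitative form of the argument for Theorem 2.1 shows that the map between the two latent scales is nearly linear given the radius. Condition (T2) then forces the slopes at different radii to agree. See Appendix A.5.

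### 4.3 Principal Component Estimation

**Theorem 4.5.** *Under any law $P\in\mathcal M$, the estimator of Section 3.2 satisfies*
$$E\min_\pm\|\hat Y\pm Y\|_P^2\le C\,\frac{s\log d}n+CL^C\Big\{n^{-\frac{p-2}p}+(nd)^{-\frac{p-2}{p+1}}\Big\}.$$
*If the true $\nu$ is used in place of $\hat\nu$, the last term and condition (M3) can be dropped.*

*Proof.* See Appendix A.6.

**Corollary 4.6 (Minimax rates).** *Let $4\le s\le d/8$. Up to factors $CL^C$,*
$$\mathcal R^{\rm known}\asymp1\wedge\Big\{\frac{s\log(ed/s)}n+n^{-\frac{p-2}p}\Big\},\qquad \mathcal R\asymp\mathcal R^{\rm known}+(nd)^{-\frac{p-2}{p+1}}.$$

*Proof.* Combine Theorems 4.1 and 4.5. Here we use $\ell_P\le1$, $\ \|Y\|_P^2=\lambda_1\ge1$, and $\log d\le\log(ed/s)+L$ when $s\le n$.

**Remark 4.7.** Take $p=4$, fix $s$, and ignore logarithms. With a known generator the risk is $n^{-1/2}$. With an unknown generator it is $n^{-2/5}$ in fixed dimension. It then decreases like $(nd)^{-2/5}$ until $d=n^{1/4}$. Variables with zero loading thus improve the estimate of the principal component.

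## 5 Discussion

Our results differ from those of Han and Liu (2014) in three respects. (i) Their component theorem assumes a Gaussian latent law, while we allow an unknown heavy-tailed generator. (ii) We give lower bounds, which show that the insensitivity of $\hat\theta$ to the generator does not carry over to the scores. (iii) Our main loss is a mean square, whereas theirs is an error in probability at one observation.

Within the finite-variance class, Theorem 2.1 removes the density, differentiability and tail conditions of Derumigny and Fermanian (2022). Their results also cover some infinite-variance laws, which ours do not.

Several ingredients are borrowed. Stein's identity for elliptical laws is classical; see Landsman and Nešlehová (2008). Inequality (A.11) is in the spirit of the Wasserstein bounds through Stein kernels of Ledoux et al. (2015) and Fathi and Mikulincer (2022). Theorem 4.1(iii) adapts the packing argument of Vu and Lei (2012). The eigenvector bound in Appendix A.6 is known from Wegkamp and Zhao (2016), Han and Liu (2017), and Barber and Kolar (2018).

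The lower bounds apply to every larger model. The upper bound uses the mixture form, condition (M3), and knowledge of $(p,K,s)$. We leave open the exact logarithmic factors and the existence of a fast algorithm.

## A Appendix

### A.1 Proof of Theorem 2.1

By (2.1), both representations have the same $\Sigma$. Suppose that $\rho=\Sigma_{12}\in(-1,1)$. Set $W=(Z_2-\rho Z_1)/\sqrt{1-\rho^2}$, and define $\bar W$ likewise.

The pair $(Z_1,W)$ is rotation invariant and almost surely nonzero. Hence $Z_1$ has a density $q$ that is positive almost everywhere on a symmetric open interval carrying all its mass. The same holds for $\bar Z_1$. So $h=\bar Q^{-1}\circ Q$ is odd and locally absolutely continuous, $h'>0$ almost everywhere, and $\bar Z_j=h(Z_j)$ for every $j$.

Put $T(x)=E[Z_1;Z_1>x]$ and $\bar T(x)=E[h(Z_1);Z_1>x]$. Then
$$E[W^2;Z_1\in dx]=T(x)\,dx,\qquad E[\bar W^2;Z_1\in dx]=\bar T(x)h'(x)\,dx.\tag{A.1}$$
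Indeed, on a circle of radius $r$ both sides of the first identity equal $\pi^{-1}(r^2-x^2)_+^{1/2}dx$. The second is the same identity for $\bar Z$.

Tonelli's theorem gives
$$E[W^2h'(Z_1)]=E[\bar W^2/h'(Z_1)]=E[Z_1h(Z_1)]<\infty.$$
Also $E[W\mid Z_1]=0$ and $E[W\mid Z_2]=\sqrt{1-\rho^2}\,Z_2$, so $E[W\bar W]=E[Z_1h(Z_1)]$. Therefore
$$E\big[(\bar W-h'(Z_1)W)^2/h'(Z_1)\big]=0.$$
By (A.1), $\bar T=h'T$ almost everywhere. The function $hT-x\bar T$ has derivative $h'T-\bar T=0$ and vanishes at zero. Hence $h(x)=xh'(x)$ almost everywhere, and the odd function $h$ is linear. ∎

### A.2 Proofs of Theorem 4.1 and Remark 4.2

**Lemma A.1.** *Let $P_0,P_1$ have latent components $Y_0,Y_1$. Suppose that a measure $\mu$ satisfies $\mu\le P_i$ and $\|Y_i\|_\mu\ge c\|Y_i\|_{P_i}$ for $i=0,1$. Then every function $\hat Y$ satisfies*
$$\ell_{P_0}(\hat Y)+\ell_{P_1}(\hat Y)\gtrsim\sin^2\angle_\mu(Y_0,Y_1).$$

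*Proof.* We have $\ell_{P_i}(\hat Y)\ge c^2\sin^2\angle_\mu(\hat Y,Y_i)$, where the sine is one if $\|\hat Y\|_\mu\in\{0,\infty\}$. The sine of the angle is a metric on lines. ∎

For (i) and (ii), let $\Sigma_{12}=\Sigma_{21}=1/2$, and let all other off-diagonal entries vanish. Then (M2) and (M3) hold, with $\theta_1=(1,1,0,\dots,0)^T/\sqrt2$.

Given $T$, let $h$ be the odd continuous function that equals $x$ on $[0,T]$, equals $2x$ on $[2T,\infty)$, and is linear in between. Given $M\ge1$, call an observation *large* with probability $\pi_M=(2M)^{-p}$, and *small* otherwise.

Small observations have radius one, and large ones have radius $M$ or $2M$. After division by $(ER^2)^{1/2}\ge1$, these generators belong to $\mathcal V$. The division does not change $\ell_P$, so we omit it when computing angles. We use $P(|G_j|>t)\le e^{-t^2/2}$ and $P(|G_j|\le t)\le t$.

**Part (ii).** Take $M^p=n$ and $T^2=2\log(4n)$. In both models the large radius is $M$. Under $P_0$, let $X=RG$. Under $P_1$, replace the first coordinate by $h^{-1}(RG_1)$. With probability at least $1/2$, all $n$ observations are small and have $|G_1|\le T$. The two samples are then equal.

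Let $\mu=\mu_s+\mu_l$. Here $\mu_s$ is the sub-probability law of $X$ on the event that the observation is small and $|G_1|\le T$, and
$$\mu_l=c\,\pi_M\,{\rm Unif}([M,2M]^2)\otimes\mathcal N(0,M^2I_{d-2}).$$
Since $M\ge2T$, for small $c$ the measure $\mu_l$ is dominated by the large component of each $P_i$.

We have $Y_1=Y_0$ under $\mu_s$ and $Y_1/Y_0\ge4/3$ under $\mu_l$. Moreover $\|Y_0\|_{\mu_s}\asymp1\asymp\|Y_i\|_{P_i}$ and $\|Y_0\|_{\mu_l}^2\gtrsim M^{2-p}$. Considering $a\ge7/6$ and $a<7/6$ separately gives
$$\inf_a\|Y_1-aY_0\|_\mu^2\gtrsim M^{2-p}.\tag{A.2}$$
Lemma A.1, applied on the event that the samples are equal, proves (ii).

**Part (i).** Take $T^2=2\log(8nd)$ and $M^{p+1}=4ndT$. Under $P_0$, the large radius is $M$ and $X=RG$. Under $P_1$, the large radius is $2M$ and $X_j=h^{-1}(RG_j)$ for every $j$. Use the same labels and the same $G$ in both models.

An observation is the same in both models on the event
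$$\mathcal E=\{\text{small},\ \max_j|G_j|\le T\}\cup\{\text{large},\ \min_j|G_j|\ge2T/M\}.$$
Thus the samples differ with probability at most $1/8+2nd\pi_MT/M\le1/4$.

If $M^p>n$, then $d\sqrt{\log n}\gtrsim n^{1/p}$, and (i) follows from (ii).

Otherwise $2dT/M=M^p/(2n)\le1/2$, so $\mathcal E$ has conditional probability at least $1/2$ given either label. Let $\mu_s$ and $\mu_l$ be the sub-probability laws of $X$ on the two parts of $\mathcal E$. Then $Y_1=Y_0$ under $\mu_s$ and $Y_1=2Y_0$ under $\mu_l$. Since $\theta_1^TG$ is Gaussian, the norm estimates from part (ii) still hold, and so does (A.2). In this case $T\lesssim\sqrt{\log n}$, and Lemma A.1 proves (i).

**Remark 4.2.** Use the coupling from part (i), with normalized generators. The two values of $ER^2$ before normalization are of order one and differ by $3\pi_MM^2$. With constant probability the samples agree, and the new observation is small, lies in $\mathcal E$, and has $|\theta_1^TG|\ge1/2$. Then $\hat Y(x)$ is the same in both models, while $\big||Y_0(x)|-|Y_1(x)|\big|\gtrsim M^{2-p}$.

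**Part (iii).** Take $R=1$ and $f_j(x)=x$. Let $D=\lfloor(d-1)/2\rfloor$. For a unit vector $a\in\mathbb R^D$, put
$$\Sigma_a=\begin{pmatrix}I_D&aa^T/2\\ aa^T/2&I_D\end{pmatrix}\oplus I_{d-2D}.$$
Its eigenvalues are $3/2$, $1$ and $1/2$, and $\theta_1=(a,a,0)/\sqrt2$.

The sparse Varshamov–Gilbert bound gives at least four $(\lfloor s/2\rfloor-1)$-sparse unit vectors $w\in\mathbb R^{D-1}$ that are $c$-separated, with log-cardinality at least $cs\log(ed/s)$. Set $a=(\sqrt{1-\kappa^2},\kappa w)$ with $\kappa\le1/2$. The pairwise Kullback–Leibler divergences between the samples are at most $Cn\kappa^2$.

For two such vectors $a,a'$, let $\Pi$ project onto the span of $(a,\pm a,0)$ and $(a',\pm a',0)$. Its rank is at most four, so both Gaussian laws dominate $\mu=\frac19\mathcal N(0,I_d-\Pi/2)$. By Lemma A.1, the two losses sum to at least $c\kappa^2$. Fano's inequality with $\kappa^2=c\min\{1,s\log(ed/s)/n\}$ finishes the proof. ∎

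### A.3 Properties of Gaussian Scale Mixtures

We drop the subscript $\nu$ and let $q=-S'$, a decreasing density.

**Lemma A.2.** *Let $\nu\in\mathcal V$, $v\in(0,1)$, $y=g(v)$ and $\sigma=E[R^{-1};A_2>y]$.*

*(a) We have $g(v)\lesssim v^{-1/p}$, and $\nu[3/4,C_1]\ge c$ for a constant $C_1$.*

*(b) We have $v^{1+1/p}\lesssim\sigma\lesssim q(y)$. Hence $|g'(v)|\lesssim v^{-1-1/p}$.*

*(c) If $I$ is an interval and $\mathcal E\subset\{A_2\ge y\}$ is determined by $A_2$, then*
$$P(A_1\in I,\mathcal E)\le5\sqrt L\,|I|\,P(\mathcal E)/y+n^{-10}.$$

*(d) We have $P(U_2\le v\mid U_1=u)\le v/u$.*

*(e) Let $v_*\le v\le c_0$. The function $B(x)=P(A_1\le x,A_2>y)$ is $\sigma$-Lipschitz. There is an entire function $B_*$ with $0\le B-B_*\le n^{-10}$ on $[0,\infty)$, $B_*(0)=0$, and*
$$B_*'(x)\asymp\sigma\ \text{ for }0\le x\le\frac y{5\sqrt L},\qquad |B_*(z)|\lesssim1\ \text{ for }|z|\le\frac{2y}{5\sqrt L}.$$

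*Proof.* (a) The first claim is Markov's inequality. For the second, $E[R^2;3/4\le R\le C_1]\ge7/16-KC_1^{2-p}$.

(b) Hölder's inequality gives $v\le\sigma^{p/(p+1)}K^{1/(p+1)}$. Also $\sigma\le E[R^{-1}e^{-y^2/2R^2}]=\sqrt{\pi/2}\,q(y)$.

(c) We have $P(|G_2|>5\sqrt L)\le n^{-12}$. Off this event, $\mathcal E$ implies $R\ge y/(5\sqrt L)$. Finally $P(A_1\in I\mid R,G_2)\le|I|/R$.

(d) The law of $R$ given $A_1=x$ has a monotone likelihood ratio in $x$, and $P(A_2>y\mid R)$ increases with $R$. So $P(U_2\le v\mid U_1=u)$ is nonincreasing in $u$. Its integral over $u$ is $v$.

(e) Write $B(x)=E[\Psi(x/R);A_2>y]$, where $\Psi(z)=\sqrt{2/\pi}\int_0^ze^{-t^2/2}dt$. Define $B_*$ by further restricting to $R\ge y/(5\sqrt L)$. On the removed event, $|G_2|>5\sqrt L$ and $R^{-1}\le|G_2|/y\le2|G_2|$. This event therefore contributes at most $n^{-10}$ to $\sigma$, whereas $\sigma\gtrsim n^{-3/2}$ by (b). The claims follow. ∎

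For the remaining proofs, set
$$M=v_*^{-1/p},\qquad N(v)=\min\{v^{-1/p},\ \delta v^{-1/2}\}.$$
The two branches of $N$ meet at $v_*$. We have $\varepsilon M\le\delta$ and
$$\int_0^1N(u)^2\log^2(e/u)\,du\lessapprox\delta^2.\tag{A.3}$$
The definition of $v_*$ gives $\varepsilon\le\delta v^{1/p}$ and $\varepsilon/\sqrt m\le\delta v^{3/(2p)}$ for $v\ge v_*$. Consequently
$$\varepsilon\sqrt v\,\big(1+\sqrt{y/m}\big)\lesssim v^{1+1/p}N(v)\qquad\text{if }v\ge v_*\text{ and }y\lesssim v^{-1/p}.\tag{A.4}$$

### A.4 Proof of Theorem 4.3

Among the first $d\wedge n$ variables, one has correlation at most $n^{-1/4}$ in absolute value with $m$ others. This follows from (M3) if $d\le n$, and from $\sum_j\Sigma_{j1}^2\le K$ otherwise.

By Hoeffding's inequality for U-statistics, with probability $1-O(1/n)$ all these entries are estimated within $n^{-1/4}$. Step 1 then succeeds, with $|\Sigma_{jj_0}|\le3n^{-1/4}$ for $j\in J$. We condition on such a first block.

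Let $U_{ij}=S(|Z_{ij}|)$, and let $H_n(u,v)$ be the mean over the second block of
$$V_i(u,v)=1(U_{ij_0}\le v)\,\frac1m\sum_{j\in J}1(U_{ij}>u).$$
For two standard normal variables with correlation $\rho$, the density of their absolute values, relative to the case $\rho=0$, is
$$\frac1{\sqrt{1-\rho^2}}\exp\Big\{-\frac{\rho^2(a^2+b^2)}{2(1-\rho^2)}\Big\}\cosh\frac{\rho ab}{1-\rho^2}.$$
For $|\rho|\le3n^{-1/4}$ and $a,b\le5\sqrt L$, this equals $1+O(L^2/\sqrt n)$. Hence
$$|EV_i-H|\lesssim L^2n^{-1/2}H+n^{-10}.\tag{A.5}$$

Binomial tail bounds give $|\hat U_{ij}^{1/2}-U_{ij}^{1/2}|\le t:=C\sqrt{L/n}$ for all indices used, with probability $1-O(1/n)$. Consider the grid of points whose square roots are multiples of $1/n$. By monotonicity, $\hat H(u,v)$ lies between the values of $H_n$ at two grid points $(u',v')$ satisfying
$$|\sqrt{u'}-\sqrt u|\le2t,\qquad|\sqrt{v'}-\sqrt v|\le2t.\tag{A.6}$$

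**Condition (T1).** Since $0\le V_i\le1$, Bernstein's inequality and (A.5) give $|H_n^{1/2}-H^{1/2}|\lesssim L^2/\sqrt n$ on the grid, with probability $1-O(1/n)$. Both this error and $t$ are $o(\varepsilon)$, so (T1) holds.

**Condition (T2).** Let $(u,v)$ be as in (T2), and put $y=g(v)$. At the points in (A.6),
$$g(u')\lesssim1,\qquad|g(u')-g(u)|\lesssim t,\qquad g(v')\ge y/2.$$
Lemma A.2(c) gives
$$H(u',v')\lesssim\sqrt L\,v/y,\qquad|H(u',v')-H(u,v)|\lesssim t\sqrt{Lv}/y.$$
The second quantity and the bias (A.5) are both $o(\omega_\nu(v))$.

If $U_{ij_0}\le v'$ and $|G_{ij_0}|\le5\sqrt L$, then $R_i\ge g(v')/(5\sqrt L)$. In that case $mV_i(u',v')$ is at most the number of $j\in J$ with $|G_{ij}|\le C\sqrt L/g(v')$.

Since $\lambda_d\ge1/K$, we can write $G=G'+K^{-1/2}G''$, with $G''$ standard normal and independent of $G'$. Given $G'$, the events just counted are independent, each with probability at most $C\sqrt L/g(v')$. Chernoff's bound shows that, except with probability $O(n^{-10})$,
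$$V_i(u',v')\le b:=C\{\sqrt L/g(v')+L/m\}.$$

Apply Bernstein's inequality to $V_i\wedge b$, and take a union bound over the observations and the grid. With probability $1-O(1/n)$, at all the relevant grid points,
$$|H_n-EV_i|\lesssim\Big(\frac{bL^{3/2}v}{ny}\Big)^{1/2}+\frac{bL}n+n^{-10}=o(\omega_\nu(v)).$$
For the middle term we used $\varepsilon^2\le v$ and $\varepsilon^2/m\le v^{1+1/p}\lesssim v/y$. This proves (T2). ∎

### A.5 Proof of Theorem 4.4

Bars denote objects associated with $\bar\nu$. Expectations without bars are under $\nu$. Put
$$h=\bar g\circ S,\qquad\eta=\|\bar g-g\|,\qquad x_0=1/(20\sqrt L).$$
Steps 1 and 2 are symmetric in the two generators.

**Step 1: closeness of the copulas.** By (T1), $H$ and $\bar H$ are $2\varepsilon$-close. We claim that, for all $u,v$,
$$|H-\bar H|(u,v)\lesssim\varepsilon\sqrt{u\wedge v}.\tag{A.7}$$
We also claim that, for $v_*\le v\le u<1$, with $x=\bar g(u)$ and $y=\bar g(v)$,
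$$|H-\bar H|(u,v)\lessapprox\varepsilon\sqrt{vx/y}+\varepsilon v/\sqrt u+\varepsilon^2M/y.\tag{A.8}$$

The function $H-\bar H$ is a difference of symmetric copulas. It is therefore symmetric and bounded in absolute value by $u\wedge v$. So we may assume $16\varepsilon^2\le v\le u$. Closeness gives
$$|H-\bar H|(u,v)\lesssim\{\bar H(u^-,v^+)-\bar H(u^+,v^-)\}+\varepsilon\bar H(u,v)^{1/2}+\varepsilon^2.$$
By Lemma A.2(d), the shifts in $u$ contribute $O(\varepsilon v/\sqrt u)$ to the braces. The remaining part, $\bar H(u,v^+)-\bar H(u,v^-)$, is at most $8\varepsilon\sqrt v$. Since $\bar H(u,v)\le v$, this proves (A.7).

For (A.8), Lemma A.2(c) gives $\bar H(u,v)\lessapprox vx/y+n^{-10}$. If $\bar g(v^+)\ge y/2$, it also bounds the remaining part by $C\sqrt L\,\varepsilon\sqrt v\,x/y+n^{-10}$. Otherwise Lemma A.2(b) gives
$$y\le2\{\bar g(v)-\bar g(v^+)\}\lesssim\varepsilon M/\sqrt v,$$
so that $\varepsilon\sqrt v\lesssim\varepsilon^2M/y$. Since $x\le y\lesssim M$, (A.8) follows.

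**Step 2: a rough comparison of the scales.** Let $v\le c_0$, $y=g(v)$ and $\bar y=\bar g(v)$. Both $y$ and $\bar y$ are at least $1/2$. We claim that one of the following holds:

(I) $y+\bar y\lessapprox N(v)$.

(II) $v\ge v_*$, $\ y\lessapprox\bar y\lessapprox y$, and
$$|H-\bar H|(u,v)\lessapprox v^{1+1/p}N(v)/y\qquad\text{for all }u\ge c_0.$$

If $v<v_*$, then (I) holds by Lemma A.2(a). Let $v\ge v_*$. By Lemma A.2(e), $\sigma y/\sqrt L\lesssim H(v,v)\le\sigma y$. Hence (A.7) gives
$$\bar\sigma\bar y\lessapprox\sigma y+\varepsilon\sqrt v.\tag{A.9}$$

Suppose that $g(v^+)<y/2$. Since $q$ is decreasing,
$$\sigma y\lesssim yq(y)\lesssim v^+-v\lesssim\varepsilon\sqrt v.$$
Then (I) follows from (A.9), Lemma A.2(b) and (A.4). The case $\bar g(v^+)<\bar y/2$ is symmetric.

In the remaining case, (T2) applies to both generators. Suppose that $y\le\bar y$. By (A.4), for $u\ge c_0$,
$$|H-\bar H|(u,v)\le\omega_\nu(v)+\omega_{\bar\nu}(v)\lesssim v^{1+1/p}N(v)/y.$$
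Take $u=S(x_0)\ge c_0$, so that $\bar g(u)\lesssim1$. Lemma A.2(b,e) gives
$$\sigma x_0\lesssim H(u,v)\lesssim\bar\sigma+\bar\sigma N(v)/y.$$
Substitution in (A.9) yields $\bar y\lessapprox y+N(v)$. Thus (I) holds if $y\le N(v)$, and (II) holds otherwise.

In particular, on all of $(0,1)$,
$$\bar g\lessapprox1+g+N.\tag{A.10}$$
Exchanging the generators replaces $h$ by $h^{-1}$. We may therefore assume from now on that $h(x_0)\le x_0$.

**Step 3: an approximate Stein identity.** Define
$$\tau(u)=E[g(U_2)^2\mid U_1=u],\qquad w(u)=E[\bar g(U_2)^2\mid U_1=u].$$
Both integrate to one. By the first identity in (A.1), $\tau(u)=|g'(u)|\int_0^ug$, and likewise $\bar\tau(u)=|\bar g'(u)|\int_0^u\bar g$. Put
$$\gamma=\bar g+N,\qquad\Gamma(u)=\int_0^u\gamma,\qquad\Delta(u)=\int_0^u(w-\bar\tau).$$
We claim that $|\Delta|\lessapprox N\Gamma$.

For $u\le v_*$, rearrangement gives $|\Delta(u)|\le\int_0^u\bar g^2\lesssim uN(u)^2\le N(u)\Gamma(u)$.

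For $u>v_*$, set $x=\bar g(u)\lesssim M$. Then $N(u)\Gamma(u)\ge\delta^2$ and $\Gamma(u)\ge ux+\int_x^\infty\bar S$. Moreover
$$|\Delta(u)|\le\int_0^\infty|H-\bar H|(u,\bar S(y))\,2y\,dy.$$
We split this integral into three ranges.

- The range $y\le x$ contributes $O(\varepsilon\sqrt u\,x^2)$, by (A.7).
- The range $y>\bar g(v_*)$ contributes at most $\int_0^{v_*}\bar g^2\lesssim\delta^2$.
- In between, $y\lesssim M$. By (A.8) and the Cauchy–Schwarz inequality, the contribution is
$$\lessapprox\varepsilon M\sqrt{x\Gamma(u)}+\varepsilon M\Gamma(u)/\sqrt u+\varepsilon^2M^2.$$

Each of these terms is $O(N(u)\Gamma(u))$, because $x\le\Gamma(u)/u$ and $\varepsilon M\le\delta$. This proves the claim.

Define $\varphi(u)=\int_u^1w/\Gamma$. Then
$$\varphi(u)-\bar g(u)=\int_u^1\frac{d\Delta}{\Gamma}-\int_u^1|\bar g'(t)|\,\frac{\int_0^tN}{\Gamma(t)}\,dt.$$
Integrate the first term by parts. Since $\Delta(1)=0$, $N$ is decreasing, and $\Gamma(u)\ge u\Gamma(1)$, its absolute value is $\lessapprox N(u)\log(e/u)$.

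For the second term, use $\int_0^tN\le2tN(t)$ and $\Gamma(t)\ge t\{\bar g(t)+N(t)\}$. That term is at most
$$\int_u^1\frac{2N(u)\,|\bar g'(t)|}{\bar g(t)+N(u)}\,dt=2N(u)\log\Big(1+\frac{\bar g(u)}{N(u)}\Big)\lessapprox N(u).$$
By (A.3), $\|\varphi-\bar g\|+\|\gamma-\bar g\|\lessapprox\delta$.

Now $w=|\varphi'|\Gamma$, so the arithmetic–geometric mean inequality gives
$$2\sqrt{w(u)\tau(u)}\le|\varphi'(u)|\int_0^ug+|g'(u)|\,\Gamma(u).$$
By Tonelli's theorem the right side integrates to $\langle\varphi,g\rangle+\langle g,\gamma\rangle$. Similarly $\int w=\langle\varphi,\gamma\rangle$ and $\int\tau=\|g\|^2$. Therefore
$$\|\sqrt w-\sqrt\tau\|^2\ge\langle\varphi-g,\ \gamma-g\rangle.\tag{A.11}$$
The left side equals $2-2\int\sqrt{w\tau}$. The right side is at least $\eta^2-CL^C(\delta\eta+\delta^2)$, and $\eta^2=2-2\langle g,\bar g\rangle$. We conclude that
$$\int_0^1\sqrt{w\tau}-\langle g,\bar g\rangle\lessapprox\delta\eta+\delta^2.\tag{A.12}$$

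**Step 4: linearity given the radius.** Define
$$\beta(r)^2=Eh(r|G_1|)^2,\qquad e(r)^2=\min_aE\{h(r|G_1|)-ar|G_1|\}^2,$$
and let $a_r\ge0$ be the minimizer. Then $e(r)^2=\beta(r)^2-r^2a_r^2$ and $E\beta(R)^2=1$.

We have $w(U_1)=E[\beta(R)^2\mid U_1]$, $\ \tau(U_1)=E[R^2\mid U_1]$, and $\langle g,\bar g\rangle=E[R^2a_R]$. By the conditional Cauchy–Schwarz inequality, the left side of (A.12) is at least
$$E[R\beta(R)-R^2a_R]\ge E\Big[\frac{R\,e(R)^2}{2\beta(R)}\Big].$$

Let $N_r^2=E[N(U_1)^2\mid R=r]$. For $r\ge1/2$, (A.10) gives $\beta(r)\lessapprox r+N_r$. If $N_r\le r$, then $e(r)^2\lessapprox re(r)^2/\beta(r)$. Otherwise $e(r)^2\le\beta(r)^2\lessapprox N_r^2$. Since $EN_R^2=\|N\|^2$,
$$\zeta^2:=E[e(R)^2;R\ge1/2]\lessapprox\delta\eta+\delta^2.\tag{A.13}$$

**Step 5: the slope near the origin.** Fix $r\ge1/2$ with $\beta(r)<\infty$. Put
$$y=2r/\sqrt{c_0},\qquad v=v_r=S(y),\qquad\bar y=h(y).$$
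Chebyshev's inequality gives $v\le c_0$. The density of $r|G_1|$ is at least $c/r$ on $[0,y]$.

Let $\alpha=\min(a_r,2\bar y/y)$. If $a_r>\alpha$, then $a_rx-h(x)\ge(a_r-\alpha)y/2$ on $[y/2,y]$. Hence
$$r(a_r-\alpha)\lesssim e(r),\qquad\frac1y\int_0^y(h(x)-\alpha x)^2dx\lesssim e(r)^2.\tag{A.14}$$
If $v$ is in case (I) of Step 2, it follows that
$$r+ra_r\lessapprox e(r)+N(v_r).\tag{A.15}$$

Suppose that $v$ is in case (II). We show that
$$\sup_{0\le x\le x_0}|h(x)-a_rx|\lessapprox\{e(r)+N(v_r)\}/r.\tag{A.16}$$
Let $l=y/(10\sqrt L)\ge x_0$. Using Lemma A.2(e), define
$$D(z)=B_*(z)-\bar B_*(\alpha z).$$
This function is entire, vanishes at zero, and is bounded by $C$ on $|z|\le2l$. Its Taylor polynomial of degree $k=\lceil20L\rceil$ approximates it within $n^{-10}$ on $[0,l]$.

Note that $B(x)=H(S(x),v)$ and $\bar B(h(x))=\bar H(S(x),v)$. By (A.7), (A.4) and Lemma A.2(b,e),
$$|D(x)|\lesssim\bar\sigma\{N(v)+|h(x)-\alpha x|\}\qquad(0\le x\le l).$$
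Errors of size $n^{-10}$ are absorbed here and below, because $\bar\sigma N(v)/y\gtrsim n^{-3/2}$.

A polynomial $\psi$ of degree $k$ satisfies the Nikolskii and Markov inequalities on $[0,l]$:
$$\|\psi\|_\infty\le(k+1)\Big(\frac1l\int_0^l\psi^2\Big)^{1/2},\qquad\|\psi'\|_\infty\le\frac{2k^2}{l}\|\psi\|_\infty.$$
Apply them to the Taylor polynomial and use (A.14). For $x\le x_0$, this gives
$$|D(x)|\lessapprox\bar\sigma\{N(v)+e(r)\}/y.$$
For such $x$ we have $S(x)\ge c_0$, so case (II) gives $|B(x)-\bar B(h(x))|\lessapprox\bar\sigma N(v)/y$. Therefore
$$|\bar B_*(h(x))-\bar B_*(\alpha x)|\lessapprox\bar\sigma\{N(v)+e(r)\}/y.$$
Both $h(x)\le x_0$ and $\alpha x$ lie in $[0,\bar y/(5\sqrt L)]$, where $\bar B_*'\gtrsim\bar\sigma$. Together with (A.14), this proves (A.16).

**Step 6: one slope for all radii.** By Lemma A.2(a) and Markov's inequality, there is $r_1\in[3/4,C_1]$ with $e(r_1)\lesssim\zeta$ and $\beta(r_1)\lesssim1$. Set $a=a_{r_1}\lesssim1$. Since $v_{r_1}\ge c$, we have $N(v_{r_1})\lesssim\delta$. This excludes case (I) for $n\ge n_0$. Thus
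$$\sup_{0\le x\le x_0}|h(x)-ax|\lessapprox\delta+\zeta.\tag{A.17}$$

Use (A.15) in case (I). In case (II), compare (A.16) and (A.17) at $x_0$. For $\nu$-almost every $r\ge1/2$, we obtain
$$r|a_r-a|\lessapprox e(r)+N(v_r)+r(\delta+\zeta).$$
Now $v_r\ge c\,\nu[r,\infty)$, and $\nu[R,\infty)$ stochastically dominates a uniform variable. So $EN(v_R)^2\lesssim\|N\|^2$, and
$$E[(h(A_1)-aA_1)^2;R\ge1/2]=E[e(R)^2+R^2(a_R-a)^2;R\ge1/2]\lessapprox\delta^2+\zeta^2.$$

For $r<1/2$, the density of $r|G_1|$ on $[x_0,\infty)$ is at most $Cx_0^{-1}e^{-x^2}$. This is at most $C/x_0$ times the density of $r_1|G_1|$. On $[0,x_0]$ we use (A.17). Hence these radii also contribute $\lessapprox\delta^2+\zeta^2$.

Since $g$ and $\bar g$ are nonnegative unit vectors, (A.13) now gives
$$\eta^2\le2\|\bar g-ag\|^2\lessapprox\delta^2+\zeta^2\lessapprox\delta^2+\delta\eta.$$
Therefore $\eta\lessapprox\delta$. ∎

### A.6 Proof of Theorem 4.5

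**Loadings.** We recall the known argument. Let $T$ and $\hat T$ be the population and sample Kendall matrices. Let $\|\cdot\|_{(2s)}$ be the largest spectral norm of a principal submatrix of order at most $2s$.

For independent latent copies $Z,Z'$, the vector ${\rm sign}(Z-Z')$ has the law of ${\rm sign}(G)$. This vector is sub-Gaussian with a constant depending only on $\lambda_1/\lambda_d$ (Barber and Kolar, 2018, Lemma 4.5). Write $\hat T$ as an average over pairings of the sample. Jensen's inequality, Bernstein's inequality and a covering argument give, for $s\log d\le n$,
$$E\|\hat T-T\|_{(2s)}^2\lesssim s\log d/n,\qquad E\|\hat T-T\|_{\max}^4\lesssim(\log d/n)^2.$$

Entrywise multiplication by a correlation matrix does not increase the spectral norm. Since $\sqrt{1-x^2}=1-\sum_{k\ge1}c_kx^{2k}$ with $c_k\ge0$ and $\sum c_k=1$, Taylor's formula gives
$$\|\hat\Sigma-\Sigma\|_{(2s)}\le\pi\|\hat T-T\|_{(2s)}+Cs\|\hat T-T\|_{\max}^2.$$
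Optimality of $\hat\theta$ gives $(\lambda_1-\lambda_2)|\sin\angle(\hat\theta,\theta_1)|\le2\|\hat\Sigma-\Sigma\|_{(2s)}$. Hence
$$E\min_\pm\|\hat\theta\pm\theta_1\|_2^2\lesssim s\log d/n.\tag{A.18}$$
This bound is trivial when $s\log d>n$.

**Margins.** Condition on the first two blocks, and let $X$ be a new observation. Put
$$\chi_j=\hat Q^{-1}(\hat F_j(X_j))-f_j(X_j).$$
By Lemma A.2(a,b), for $t\le1/2$ we have $|\hat Q^{-1}(t)|\lesssim t^{-1/p}$ and $(\hat Q^{-1})'(t)\lesssim t^{-1-1/p}$. Symmetric bounds hold for $t>1/2$.

Given $F_j(X_j)=t\le1/2$, the error $|\hat Q^{-1}(\hat F_j(X_j))-\hat Q^{-1}(t)|$ is always $O(n^{1/p}+t^{-1/p})$. If $t\ge CL/n$, it is $O(\sqrt{L/n}\;t^{-1/2-1/p})$ with probability at least $1-n^{-10}$. Integration over $t$ yields
$$E\chi_j^2\lessapprox n^{-(p-2)/p}+\|g_{\hat\nu}-g_\nu\|^2.\tag{A.19}$$

**Summation.** Condition further on the radii of the third block and of $X$. Then each $\chi_j$ is the same odd function of the $j$-th Gaussian column of these $n'+1$ observations. Its Hermite expansion gives
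$$E\chi_j\chi_k=\sum_{i\ge1}b_i\Sigma_{jk}^i,\qquad b_i\ge0,\qquad\sum_ib_i=E\chi_1^2.$$
Every positive entrywise power of $\Sigma$ has spectral norm at most $\lambda_1$. Thus $E(\sum_j\hat\theta_j\chi_j)^2\le KE\chi_1^2$, with no factor of $s$.

Finally, $\hat Y(X)=\hat\theta^TZ+\sum_j\hat\theta_j\chi_j$ and ${\rm Cov}(Z)=\Sigma$. Theorems 4.3 and 4.4 give $E\|g_{\hat\nu}-g_\nu\|^2\lessapprox\delta^2$, and this term is zero when $\nu$ is known. Combining this with (A.18) and (A.19) proves both assertions. ∎
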